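# Revisiting Diversity Collapse in RLVR: From Limiting Flows to Logit Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning with Verifiable Rewards (RLVR) pays all correct responses equally, yet training tends to keep only a few of them. A recent theorem explains this for tabular softmax policies: under finite-sample REINFORCE or GRPO updates with Robbins–Monro learning rates, the distribution over successful responses converges almost surely to a point mass. Its proof passes through a limiting differential equation, the theory of chain-transitive sets, and a theorem on the avoidance of unstable equilibria. We give a short proof that uses none of these. One pathwise inequality shows that the gap between the leading logit and any rival tends to zero or to infinity, and one exponential martingale rules out zero. The only probabilistic theorem we import is the convergence of $L^2$-bounded martingales.

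## 1 Introduction

A binary verifier does not distinguish between correct responses, so the way probability is shared among them is left to the training dynamics. Anonymous (2027, Theorem 1) showed that these dynamics have an extreme outcome. With probability one, a single successful response absorbs all the mass, and only its semantic class survives. This holds for every initialization and group size, with no regularity imposed on the learning rates beyond the Robbins–Monro conditions.

Their proof takes six propositions and two substantial outside results. It expands the update on the probability simplex, classifies the equilibria of the limiting flow, and shows that the time-changed iterates track that flow. It then applies the limit-set theory of Benaïm (1999) to obtain convergence, and a theorem of Raimond & Tarrès (2023) to discard the unstable limits. Since the underlying mechanism is just that likelier responses are reinforced more often, it is natural to ask:

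*Can the collapse be read directly from the logits?*

We show that it can. Up to a convergent martingale, the absolute gap between two successful logits never decreases. It therefore has a limit, and the drift prevents the leader from keeping a finite positive lead. A limit of zero would force every tail sum of the martingale to be nonpositive, which we prove impossible while both responses keep a positive share of the samples.

This note makes two contributions:

- We prove the collapse theorem under its original hypotheses, treating REINFORCE and GRPO together. The argument includes the breaking of ties, which the original proof delegates to an outside theorem (Appendix A).
- As a separate supplement, we remove the convention that only effective GRPO groups advance the learning-rate schedule (Appendix B).

## 2 Related Work

**Collapse among equally rewarded responses.** The closest work is Anonymous (2027), which contains the theorem and the only earlier proof of it that we know. We rederive their formula for the mean update and adapt their contradiction argument for the divergence of the total drift. They also use relative logits, to check the hypotheses of the avoidance theorem. The self-reinforcing drift of pairwise log-ratios appears in Sinha et al. (2026) for gradient flow and in Lochab et al. (2026) for the expected GRPO step. For the idealized flow with a unique initial leader, d'Aliberti et al. (2026) give the winner-take-all limit. Martingale analyses of softmax logits are also used to prove convergence to optimal reward (Mei et al., 2023; Robertson et al., 2025). We turn the pairwise drift into an almost-sure statement about how mass is divided among the optimal responses.

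**Avoidance of unstable equilibria.** General results of this kind are due to Pemantle (1990), Brandière & Duflo (1996), Tarrès (2000), and Raimond & Tarrès (2023). From this literature we borrow the scale $(\sum_{k\ge N}\eta_k^2)^{1/2}$ and the idea of conditioning on a late time $N$. Our Lemma 1 is close in spirit to classical nondegeneracy results for weighted martingale series (Lai & Wei, 1983). Our two devices are classical too: the gap inequality is a discrete form of Tanaka's formula, and the exponential martingale goes back to Wald (1944). Combining them lets us break ties without stopping times or escape estimates.

## 3 Why Does Only One Successful Response Survive

We first state the theorem and then describe the inequality behind it.

### 3.1 Collapse under finite-sample updates

Fix a prompt with responses $1,\dots,n$ and rewards $r_i\in\{0,1\}$. Let $\mathcal S_+$ and $\mathcal S_-$ be the sets of successful and unsuccessful responses. As in the original analysis, both are nonempty. At step $k$ the policy is $\pi_k=\operatorname{softmax}(\theta_k)$, which we write as

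$$\pi_k=R_k\,p_k+(1-R_k)\,q_k .$$

Here $R_k\in(0,1)$ is the success probability, and $p_k,q_k\in\mathbb R^n$ are probability vectors supported on $\mathcal S_+$ and $\mathcal S_-$. A map $\psi$ assigns each response a semantic class, and $\nu^+_{k,c}=\sum_{i:\psi(i)=c}p_{k,i}$ is the share of class $c$ among successes.

Starting from any $\theta_0\in\mathbb R^n$, each step draws a group $Y_k^{(1)},\dots,Y_k^{(G)}$ and sets

$$\theta_{k+1}=\theta_k+\eta_k\widehat g_k,\qquad \widehat g_k=\frac1G\sum_{g=1}^G\widehat A_k^{(g)}\big(e_{Y_k^{(g)}}-\pi_k\big), \tag{1}$$

where $e_i$ is the $i$-th basis vector. Let $m$ be the number of successes in the group. There are two update rules.

**REINFORCE** ($G\ge1$). The samples are independent draws from $\pi_k$. The advantage $\widehat A_k^{(g)}$ is $A^+=1$ for a success and $A^-=0$ for a failure.

**GRPO** ($G\ge2$). The advantages are $A^+=\sqrt{(G-m)/m}$ and $A^-=-\sqrt{m/(G-m)}$. As in Anonymous (2027, Remark 1), $k$ counts only *effective* groups. That is, the independent draws from $\pi_k$ are conditioned on $1\le m\le G-1$.

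**Assumption 1** (Robbins–Monro conditions)**.** *The rates $\eta_k\ge0$ are deterministic, with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$.*

**Theorem 1** (Semantic diversity collapse; Anonymous, 2027)**.** *Under Assumption 1 and either update rule, there is a random $I_\infty\in\mathcal S_+$ such that, almost surely, $R_k\to1$ and $p_k\to e_{I_\infty}$. In particular, with $C_\infty=\psi(I_\infty)$,*

$$\nu^+_{k,c}\longrightarrow\mathbf 1\{c=C_\infty\}\quad\text{for every class } c,\text{ almost surely.}$$

### 3.2 A pairwise view of collapse

For two successful responses $i$ and $j$, let $X_k=\theta_{k,i}-\theta_{k,j}$. The mean increment of $X_k$ is $\eta_kc_k(p_{k,i}-p_{k,j})$ for some $c_k>0$, and $p_{k,i}-p_{k,j}$ has the sign of $X_k$. Convexity of the absolute value then gives

$$|X_{k+1}|\ \ge\ |X_k|+\eta_kc_k\,|p_{k,i}-p_{k,j}|+\eta_kD_k, \tag{2}$$

where $D_k$ is a bounded martingale difference. Because (2) has no remainder term, it remains informative however small the gap is. This is why it yields both convergence and the exclusion of ties. Appendix A gives the full proof.

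## 4 Conclusion

The almost-sure collapse of tabular RLVR follows from comparing logits two at a time. Sampling noise prevents a lasting tie with the leader, and the drift makes any lasting lead infinite. Both facts come from (2), so the limiting flow and its stability theory are not needed.

## AI Use Statement

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

# Appendix

## A Complete Proof of the Collapse Theorem

Appendix A.1 computes the moments of one update, and Appendix A.2 shows that the total drift is infinite. Appendix A.3 treats the noise and proves Theorem 1.

### A.1 Notation and One-Step Moments

Let $\mathcal F_k$ be generated by the groups drawn before step $k$, and write $\mathbb E_k$ and $\operatorname{Var}_k$ for the conditional mean and variance. We use the fact that an $L^2$-bounded martingale converges almost surely and in $L^2$. In particular, $\sum_k\eta_kD_k$ converges for uniformly bounded martingale differences $D_k$. Likewise, $\Pr(\Gamma\mid\mathcal F_N)\to\mathbf 1_\Gamma$ in $L^2$ for every event $\Gamma$ determined by the training run.

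**Proposition 1** (One update)**.** *Under either rule, every coordinate of $\widehat g_k$ lies in $[-1,1]$, and*

$$\mathbb E_k\widehat g_k=c_k(p_k-q_k)\qquad\text{with}\qquad R_k(1-R_k)/G\le c_k\le1. \tag{3}$$

*For distinct $i,j\in\mathcal S_+$,*

$$\operatorname{Var}_k(\widehat g_{k,i}-\widehat g_{k,j})\ \ge\ R_k\min(p_{k,i},p_{k,j})/G^2. \tag{4}$$

*Proof.* The absolute advantages sum to $m$ for REINFORCE and to $2\sqrt{m(G-m)}$ for GRPO. Both are at most $G$, which bounds the coordinates.

Given $\mathcal F_k$ and the $G$ rewards, the samples are independent, with law $p_k$ for successes and $q_k$ for failures. For REINFORCE this gives $\mathbb E_k\widehat g_k=R_k(p_k-\pi_k)=R_k(1-R_k)(p_k-q_k)$. For GRPO the advantages sum to zero, so $\pi_k$ drops out of (1) and $c_k=\mathbb E_k\sqrt{m(G-m)}/G\in[1/G,1]$.

Under the same conditioning, $\widehat g_{k,i}-\widehat g_{k,j}$ is a constant plus $A^+/G$ times a sum of $m$ independent copies of $\mathbf 1\{Y=i\}-\mathbf 1\{Y=j\}$, where $Y\sim p_k$. Each copy has variance at least $\min(p_{k,i},p_{k,j})$, since one of the values $\pm1$ is at distance at least $1$ from the mean. Moreover $m(A^+)^2$ equals $m$ for REINFORCE and $G-m\ge1$ for GRPO, so $\mathbb E_k[m(A^+)^2]\ge R_k$. The law of total variance gives (4). □

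### A.2 Accumulated Drift

**Proposition 2** (The drift diverges)**.** *Almost surely, $\sum_k\eta_kc_k=\infty$ and $R_k\to1$.*

*Proof.* By (3),

$$\theta_k=\theta_0+\sum_{l<k}\eta_lc_l(p_l-q_l)+M_k, \tag{5}$$

where $M_k=\sum_{l<k}\eta_l(\widehat g_l-\mathbb E_l\widehat g_l)$ converges almost surely. If $\sum_k\eta_kc_k$ were finite, $\theta_k$ would converge in $\mathbb R^n$ and $R_k$ would have a limit in $(0,1)$. Then $\liminf c_k>0$ by (3), contradicting $\sum_k\eta_k=\infty$.

By (5), the sum of the successful logits therefore tends to $+\infty$, while each unsuccessful logit is bounded above. Hence $R_k\to1$. □

### A.3 Accumulated Noise and Collapse

The next lemma is the step that breaks ties.

**Lemma 1** (Some tail is positive)**.** *Let $D_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E_kD_k=0$ and $|D_k|\le4$. Then the event*

$$\Gamma=\Big\{\liminf_k\mathbb E_kD_k^2>0\ \text{ and }\ \sum_{k\ge N}\eta_kD_k\le0\text{ for all }N\Big\}$$

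*has probability zero.*

*Proof.* Fix $N$ and let $s_N=\sum_{k\ge N}\eta_k^2\in(0,\infty)$. For $k\ge N$, put $z_k=\eta_kD_k/(8\sqrt{s_N})$, so that $|2z_k|\le\eta_k/\sqrt{s_N}\le1$. Since $1+z+z^2/3\le e^z\le1+z+z^2$ on $[-1,1]$,

$$\phi_k:=\mathbb E_ke^{z_k}\ge1+\tfrac13\mathbb E_kz_k^2,\qquad \mathbb E_ke^{2z_k}\le1+\eta_k^2/s_N .$$

The products $\prod_{k=N}^{t-1}(e^{z_k}/\phi_k)$ form a martingale in $t$, with second moments at most $\prod_{k\ge N}(1+\eta_k^2/s_N)\le e$. Their limit $W_N$ thus satisfies $\mathbb E_NW_N=1$ and $\|1-W_N\|_2\le\sqrt e$. By Cauchy–Schwarz, as $N\to\infty$,

$$\mathbb E\big[(1-W_N)\mathbf 1_\Gamma\big]=\mathbb E\big[(1-W_N)\big(\mathbf 1_\Gamma-\Pr(\Gamma\mid\mathcal F_N)\big)\big]\longrightarrow0. \tag{6}$$

On $\Gamma$ we have $\sum_{k\ge N}z_k\le0$, and so

$$W_N\ \le\ \prod_{k\ge N}\phi_k^{-1}\ \le\ \Big(1+\frac1{192}\sum_{k\ge N}\frac{\eta_k^2}{s_N}\,\mathbb E_kD_k^2\Big)^{-1}.$$

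The last sum is a weighted average of $\mathbb E_kD_k^2$ over $k\ge N$. On $\Gamma$, therefore, $1-W_N\ge0$ and $\liminf_N(1-W_N)>0$. Fatou's lemma and (6) give $\Pr(\Gamma)=0$. □

*Proof of Theorem 1.* For distinct $i,j\in\mathcal S_+$, let $X_k=\theta_{k,i}-\theta_{k,j}$. Set $\sigma_k=1$ if $X_k\ge0$ and $\sigma_k=-1$ otherwise, and define

$$D_k=\sigma_k\big[\widehat g_{k,i}-\widehat g_{k,j}-c_k(p_{k,i}-p_{k,j})\big].$$

By Proposition 1, $\mathbb E_kD_k=0$, $|D_k|\le4$, and $\mathbb E_kD_k^2$ is the variance in (4). Since $|X_{k+1}|\ge\sigma_kX_{k+1}$ and $\sigma_k(p_{k,i}-p_{k,j})=|p_{k,i}-p_{k,j}|$, inequality (2) holds.

It follows that $|X_k|-\sum_{l<k}\eta_lD_l$ is nondecreasing. As the series converges, $|X_k|$ has a limit $L_{ij}\in[0,\infty]$ almost surely. Summing (2) gives

$$L_{ij}\ \ge\ \sum_{k\ge N}\eta_kc_k|p_{k,i}-p_{k,j}|+\sum_{k\ge N}\eta_kD_k\qquad\text{for all }N. \tag{7}$$

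Fix a sample path outside the null sets of Proposition 2, Lemma 1 and (7), for all of the finitely many pairs. Choose $i\in\mathcal S_+$ that has the largest successful logit infinitely often. Then $\theta_{k,i}-\theta_{k,j}\to L_{ij}$ for every other $j\in\mathcal S_+$. This is immediate if $L_{ij}=0$. Otherwise the gap eventually keeps one sign, because its increments tend to zero, and that sign is positive by the choice of $i$. Consequently,

$$p_{k,i}\to\rho:=\Big(1+\sum_{j\in\mathcal S_+\setminus\{i\}}e^{-L_{ij}}\Big)^{-1}>0,\qquad p_{k,j}\to\rho\,e^{-L_{ij}}.$$

Suppose that $L_{ij}<\infty$ for some $j$. Both limits are then positive and $R_k\to1$, so $\liminf\mathbb E_kD_k^2>0$ by (4). By Lemma 1, the second sum in (7) is positive for some $N$, and hence $L_{ij}>0$. But then $|p_{k,i}-p_{k,j}|$ has a positive limit, so the first sum in (7) is infinite by Proposition 2. This contradicts $L_{ij}<\infty$.

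Every $L_{ij}$ is therefore infinite, so $\rho=1$ and $p_k\to e_i$. Take $I_\infty=i$ and sum over each semantic class. □

## B Extension to Schedules That Count Every Group

This appendix goes beyond Theorem 1 and plays no part in its proof. Suppose that GRPO groups are drawn without conditioning, and that an ineffective group gives $\widehat g_k=0$ but still advances $k$. The variance now vanishes as $R_k\to1$, so Lemma 1 needs a substitute.

**Theorem 2** (Collapse when every group is counted)**.** *Under Assumption 1, the conclusions of Theorem 1 also hold for this rule.*

*Proof.* **Reduction.** Let $B_k$ indicate that group $k$ is effective, and put $u_k=\mathbb E_kB_k$. A group is effective when some ordered pair of samples is a success and a failure, so

$$R_k(1-R_k)\le u_k\le G^2R_k(1-R_k).$$

Keep $c_k\in[1/G,1]$ for the coefficient of an effective group. Then (3), (5) and Proposition 2 hold with $u_kc_k$ in place of $c_k$. Since $\sum_k\eta_kc_k(B_k-u_k)$ converges, also $\sum_k\eta_kB_kc_k=\infty$ almost surely.

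Now repeat the proof of Theorem 1 with $B_kc_k$ in place of $c_k$. The resulting $D_k$ vanishes when $B_k=0$. Given $\mathcal F_k$ and $B_k=1$, it is centered, with variance at least $v_k:=R_k\min(p_{k,i},p_{k,j})/G^2>0$. It remains only to show that, almost surely on $\{\inf_kv_k>0\}$, some tail of $\sum_k\eta_kD_k$ is positive.

**Frequency of effective groups.** Write $a_k\asymp b_k$ if each is at most a constant multiple of the other, where the constants may depend on the path. We claim that, almost surely,

$$u_k\asymp w_k:=\Big(1+\sum_{l<k}\eta_l\Big)^{-1}. \tag{8}$$

Let $O_k$ and $\bar p_k$ be the odds of success and the success-conditional distribution for the logits $\theta_k-M_k$. As $M_k$ is bounded and $R_k\to1$, we have $O_k\asymp1/u_k$ and $\bar p_{k,i}\asymp p_{k,i}$. With the bounded sequence $\alpha_k=\eta_ku_kc_k$, these logits move by $\alpha_k(p_k-q_k)$, so

$$1+\alpha_k\sum_i\bar p_{k,i}\,p_{k,i}\ \le\ O_{k+1}/O_k\ \le\ e^{2\alpha_k}.$$

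Since $\sum_ip_{k,i}^2\ge1/n$, we get $O_{k+1}-O_k\asymp\alpha_kO_k\asymp\eta_k$, and summing proves (8). In particular $\sum_k\eta_kw_k=\infty$, and so $\sum_{k:\eta_k>0}w_k=\infty$.

Fix $\delta\in(0,1)$. Call step $k$ *good* if $v_k\ge\delta$ and $\delta w_k\le u_k\le w_k/\delta$, which is an $\mathcal F_k$-measurable condition. Let $\Gamma$ be the event that all steps are good and all tails are nonpositive. By (8) and a union over rational $\delta$, it suffices to prove $\Pr(\Gamma)=0$. We reset $D_k=0$ at steps that are not good, which changes nothing on $\Gamma$.

**A capped exponential.** Put $a_0=16/\delta$, $K=e^{4a_0}$, $\kappa=\delta^2/128$ and $h(z)=\min(e^z,K)$. If $\xi$ is centered, $|\xi|\le4$ and $\mathbb E\xi^2\ge\delta$, then for all $a\ge0$,

$$\mathbb E\,h(a\xi)\ge1+\kappa\min(1,a^2),\qquad \mathbb E\big(h(a\xi)-1\big)^2\le16K^2\min(1,a^2). \tag{9}$$

The second bound holds because $h$ is $K$-Lipschitz with values in $[0,K]$. For the first, note that $\mathbb E\xi_+=\frac12\mathbb E|\xi|\ge\delta/8$. If $a\le a_0$, the cap is inactive, and $e^z\ge1+z+z_+^2/2$ gives $\mathbb Eh(a\xi)\ge1+\kappa a^2$. If $a>a_0$, then $h(a\xi)\ge a_0\xi_+$, whose mean is at least $2$.

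Given $N$, choose $\lambda>0$ such that $\sum_{k\ge N}w_k\min(1,\lambda^2\eta_k^2)=1$. This is possible because the sum increases continuously from $0$ to $\infty$ with $\lambda$. Define $W_N$ as in Lemma 1, with $h(\lambda\eta_kD_k)$ in place of $e^{z_k}$. Applying (9) conditionally on $B_k=1$ gives $\phi_k\ge1$ and $\mathbb EW_N^2\le\exp(16K^2/\delta)$, so (6) still holds. On $\Gamma$, it also gives $\prod_{k\ge N}\phi_k\ge1+\kappa\delta$. As $h(z)\le e^z$, we obtain $W_N\le1/(1+\kappa\delta)$ on $\Gamma$, and (6) forces $\Pr(\Gamma)=0$. □
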